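# Anti-Polarization Bandit: A Consistency Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform serves $N$ users for $T$ rounds, and each user has her own unknown mean rewards for $M$ arms. To prevent filter bubbles, Borgs, Chayes, Ikeokwu and Vitercik require that every user see each arm with at least $\gamma$ times the population's average probability. Their upper and lower regret bounds differ by a factor as large as $\sqrt N$. We close this gap up to an absolute constant. For all $N$, all $M\ge2$, all $\gamma\in[0,1]$ and all $T\ge\max\{N,M(2+\ln M)\}$, the minimax regret is

$$\Theta\left(\sqrt{NMT}+(1-\gamma)N\sqrt{MT\,\ln\min\Big\{M,\frac{e}{1-\gamma}\Big\}}\right).$$

The upper bound is attained by `Pooled_OMD`, which treats the constraint as the sample-count consistency used in federated bandits. A new lower bound shows that the logarithm is necessary. We then let each user be constrained only by her neighbors in a social network. For this setting we propose `Net_OMD` and determine the minimax regret, up to factors of $\log M$, on every vertex-transitive network and every expander.

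## 1 Introduction

A recommender that learns each user's taste may end up showing her only one kind of content. Borgs et al. [1] proposed a cap on such personalization: if a category is shown to the population with average probability $\bar p$, then every user must see it with probability at least $\gamma\bar p$. We ask how much it costs to *learn* under this cap.

**Motivations** At $\gamma=0$ the platform faces $N$ unrelated bandits, and at $\gamma=1$ it faces one shared bandit. The values in between are the ones a regulator would choose, and there the cost of learning has been unknown. To our knowledge, the best bounds are those of [1]:

| | Upper bound | Lower bound |
|---|---|---|
| $\gamma=1$ | $\tilde O(\sqrt{NMT})$ | $\Omega(\sqrt{NMT})$ |
| $\gamma<1$ | $\tilde O(N\sqrt{MT})$ | $\Omega(\sqrt{NMT})$, and $\Omega\big(((1-\gamma)N-O(\sqrt N))\sqrt T\big)$ for two arms |

The upper bound does not improve as $\gamma$ approaches $1$. The lower bounds do not say whether the cost of personalization grows with $M$.

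**Examples** Consider a news service with $1-\gamma=N^{-1/2}$. The table allows its regret per reader to be $\sqrt{MT}$, as if every reader were learned alone. It also allows $\sqrt{MT/N}$, as if all readers had the same taste. We show that the second answer is correct up to a logarithm, although the tastes are arbitrary.

**Overview of technical challenges** Our starting point is an idea of Zhu, Zhu, Liu and Liu [2]. In their federated bandit, an arm's value is an average over heterogeneous agents, so one agent who neglects the arm spoils everyone's estimate. They force lagging agents to catch up. The sample counts then stay consistent, and a single count controls the variance of the average.

The anti-polarization constraint is a consistency requirement of this kind. It costs no regret by itself, since the benchmark obeys it too. However, it is one-sided, and on a network it lets the counts of distant users differ by exponential factors. We therefore replace the pointwise comparison of counts in [2] by inequalities summed over users. For the lower bound, the difficulty is that the whole population can explore on behalf of any one user. We must show that it cannot do so for most users at once.

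**Contributions** (1) We propose `Pooled_OMD` and prove the upper bound stated in the abstract (Theorem 1). (2) We prove the matching lower bound, which holds even if the constraint is imposed only on the time average (Theorem 2). The two theorems cover every horizon, and the only remaining slack is a factor $\ln M$ in an additive term independent of $T$. (3) We prove that local consistency implies a sharp global variance inequality on every undirected network (Lemma 7). (4) We bound the minimax regret on networks from both sides by Euclidean norms of personalized PageRank vectors (Theorem 3).

### 1.1 Related Works

We draw on three bodies of work.

**Bandits with exposure constraints** The population model is from [1], whose two-arm lower bound is Lemma 5.5 there. Celis et al. [3] limit polarization through fixed bounds on exposure probabilities. Esfandiari et al. [4] couple users through anonymous feedback. The network constraint of Section 4 is our extension of [1].

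**Federated bandits** We borrow the principle behind Lemmas 3 and 4 of [2], but use none of that paper's theorems. Mixtures of local and global means appear in personalized federated bandits [5], and general weighted means appear in [6]. In those models the agents' actions are unconstrained. Our quantity $\sigma_i^{-2}$ resembles the effective number of neighbors of [7].

**Mirror descent and lower bounds** Tsallis regularization goes back to [8], and it is combined with Shannon entropy in [9]. Tuning its exponent to sharpen a logarithm appears in [10, 11]. Related logarithms occur in lower bounds for feedback graphs [12]. Charging stability only to the gradient noise is standard in smooth stochastic optimization [13]. Step I of Theorem 2 is the classical argument of [14]. The sign computation in Lemma 7 is of a kind used for Hadamard powers of inverse M-matrices [15].

## 2 Problem Formulation

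There are $N\ge1$ users and $M\ge2$ arms. Showing arm $k$ to user $i$ yields a reward in $[0,1]$, drawn independently from a fixed distribution with unknown mean $\mu_{i,k}$. No relation between different users' means is assumed.

Let $\mathcal Q$ be the set of $N\times M$ matrices whose rows are probability vectors. For $q\in\mathcal Q$, write $q_i$ for row $i$ and $\bar q=\frac1N\sum_iq_i$. Inner products of matrices are entrywise.

In round $t$, the platform chooses $p(t)\in\mathcal Q$ from the history $\mathcal F_{t-1}$. It draws $a_i(t)\sim p_i(t)$ independently across users and observes their rewards $X_i(t)$. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

### 2.1 Exposure Guarantee

Fix $\gamma\in[0,1]$ and a symmetric stochastic $N\times N$ matrix $W$. Every $p(t)$ must belong to

$$\mathcal P=\Big\{p\in\mathcal Q:\ p_{i,k}\ge\gamma\sum_jW_{i,j}\,p_{j,k}\ \text{ for all }i,k\Big\}.$$

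The regret is

$$R(T)=T\max_{p\in\mathcal P}\langle p,\mu\rangle-\mathbb E\sum_{t=1}^T\langle p(t),\mu\rangle .$$

The minimax regret $R^*(T)$ is the infimum over algorithms of the supremum of $R(T)$ over reward distributions. Throughout, $\epsilon:=1-\gamma$.

Our lower bounds apply to the larger class of *average-feasible* algorithms. These need only satisfy $\frac1T\sum_tp(t)\in\mathcal P$ almost surely, and they may correlate the users' draws within a round.

### 2.2 Social Graph

The matrix $W$ holds the edge weights of an undirected graph. The *population constraint* of [1] is the case $W=\frac1N\mathbf 1\mathbf 1^\top$, which reads $p_{i,k}\ge\gamma\bar p_k$. Section 3 treats this case. Section 4 treats general $W$ with $\gamma<1$.

## 3 Pooled OMD

The algorithm is a form of online mirror descent (OMD) with three ingredients:

1. A change of variables removes the constraint.
2. The estimation noise splits into a pooled part and a personal part, and consistency bounds the variance of each.
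3. Each part has its own regularizer.

### 3.1 Preliminaries

**Propagation matrix:** For $\gamma<1$, let

$$\Pi=\epsilon(I-\gamma W)^{-1}=\epsilon\sum_{s\ge0}\gamma^sW^s .$$

This is the personalized PageRank matrix of $W$, and it is symmetric and stochastic. Under the population constraint it equals $\epsilon I+\frac\gamma N\mathbf 1\mathbf 1^\top$, which we also take as the definition at $\gamma=1$. In that case $p=\Pi q$ means

$$p_i=\epsilon q_i+\gamma\bar q. \tag{1}$$

**Loss estimates:** Let $\ell_{i,k}=1-\mu_{i,k}$ and

$$\hat\ell_{i,k}(t)=\frac{(1-X_i(t))\,\mathbb 1\{a_i(t)=k\}}{p_{i,k}(t)},\qquad \xi(t)=\hat\ell(t)-\ell .$$

Given $\mathcal F_{t-1}$, the rows of $\xi(t)$ are independent, and

$$\mathbb E_t\,\xi_{i,k}=0,\qquad \xi_{i,k}\ge-1,\qquad \mathbb E_t\,\xi_{i,k}^2\le1/p_{i,k}. \tag{2}$$

We omit $t$ when it is clear, and write $\bar\xi=\frac1N\sum_i\xi_i$.

**Regularizers:** For $\alpha\in[\frac12,1)$, $\beta\ge0$ and a probability vector $x$, let

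$$h_{\alpha,\beta}(x)=\sum_k\big(x_k\ln x_k-\beta x_k^\alpha\big).$$

This function is convex and nonpositive. It exceeds its value at the uniform vector by at most

$$\ln M+\beta M^{1-\alpha}. \tag{3}$$

The Bregman divergence of a function $f$ is $D_f(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$.

**Target rate:** Let $m=\min\{M,1/\epsilon\}$, $L=2+\ln m$, and

$$\mathcal B(T)=\min\{NT,\sqrt{NMT}\}+\epsilon N\min\{T,\sqrt{MTL}\}.$$

### 3.2 Algorithm

> **Algorithm 1** (input: $\Pi$ and a regularizer $\Psi$)
>
> Initialize $q_{i,k}(1)=1/M$. For $t=1,\dots,T$:
>
> 1. Play $p(t)=\Pi q(t)$.
> 2. Observe the rewards and form $\hat\ell(t)$.
> 3. Set $q(t+1)=\arg\min_{q\in\mathcal Q}\ \langle\hat\ell(t),\Pi q\rangle+D_\Psi(q,q(t))$.

`Pooled_OMD` is Algorithm 1 with

$$\Psi(q)=N\,h_{1/2,\beta_0}(\bar q)+\sum_ih_{\alpha,\beta_1}(q_i),\qquad \alpha=1-\frac1L,\qquad \beta_0=\sqrt{10T/N}.$$

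We take $\beta_1=\epsilon\sqrt{5eLT}\,M^{\alpha-1/2}$ if $T>ML$, and $\beta_1=0$ otherwise.

Each update is a convex program in $NM$ variables. Since $x\ln x$ has slope $-\infty$ at zero, all entries of $q(t)$ and $p(t)$ stay positive.

### 3.3 Technical Challenges

The obvious inequality $p_{i,k}\ge\epsilon q_{i,k}$ leads to a personal term of order $\sqrt\epsilon\,N\sqrt{MT}$. To replace $\sqrt\epsilon$ by $\epsilon$, we must count the samples that a user receives because *other* users favor an arm. Those samples are not targeted at her own candidate arms, and relying on them alone costs a factor $\sqrt{\ln M}$. The exponent $\alpha$ balances the two sources of samples.

### 3.4 Guarantees on the Consistency among Users

**Step I: Propagation of exposure.**

**Lemma 1** (Feasible exposures). $\mathcal P=\{\Pi q:q\in\mathcal Q\}$.

*Proof.* Let $\gamma<1$. For $p\in\mathcal Q$, the matrix $q=\Pi^{-1}p=(p-\gamma Wp)/\epsilon$ has unit row sums. It is nonnegative exactly when $p\in\mathcal P$. Also, $\Pi$ maps $\mathcal Q$ into $\mathcal Q$, which proves the claim. Under the population constraint with $\gamma=1$, both sets consist of the matrices in $\mathcal Q$ with identical rows. ∎

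**Step II: Variance of the pooled estimate.** As in [2], one exposure level controls the variance of an average over all users.

**Lemma 2** (Pooled variance). Under the population constraint, $\mathbb E_t(\gamma\bar\xi_k)^2\le1/(N\bar q_k)$.

*Proof.* The case $\gamma=0$ is trivial. Otherwise, independence, (2) and $p_{i,k}\ge\gamma\bar q_k$ give

$$\mathbb E_t(\gamma\bar\xi_k)^2\le\frac{\gamma^2}{N^2}\sum_i\frac1{p_{i,k}}\le\frac{\gamma}{N\bar q_k}.\qquad∎$$

**Step III: Variance of the personal estimates.**

**Lemma 3** (Personal variance). Let $q\in\mathcal Q$ have positive entries, let $p$ be given by (1), and let $\alpha=1-1/L$. Then

$$\sum_{i,k}\frac{q_{i,k}^{2-\alpha}}{p_{i,k}}\le eNM^\alpha .$$

*Proof.* The map $x\mapsto x/(\epsilon x+\gamma\bar q_k)$ is concave on $x>0$ and equals $1$ at $x=\bar q_k$. By Jensen's inequality,

$$\sum_{i,k}q_{i,k}/p_{i,k}\le NM. \tag{4}$$

Note also that $m^{1-\alpha}=m^{1/L}\le e$.

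If $m=M$, then $q_{i,k}^{2-\alpha}\le q_{i,k}$ and (4) bound the sum by $NM\le eNM^\alpha$.

If $m=1/\epsilon$, then $q_{i,k}\le mp_{i,k}$, so $q_{i,k}^{1-\alpha}\le e\,p_{i,k}^{1-\alpha}$. By Hölder's inequality and (4), the sum is at most

$$e\sum_{i,k}\Big(\frac{q_{i,k}}{p_{i,k}}\Big)^{\alpha}q_{i,k}^{1-\alpha}\le e\,(NM)^\alpha N^{1-\alpha}.\qquad∎$$

### 3.5 Stability Bound for Local Updates

**Lemma 4** (Stability). Let $\alpha\in[\frac12,1)$ and $\beta>0$. Let $x,x'$ be probability vectors with $x>0$, and let $z\in[-1,\infty)^M$. Then

$$\langle z,x-x'\rangle-D_{h_{\alpha,\beta}}(x',x)\le\frac5{\beta(1-\alpha)}\sum_kx_k^{2-\alpha}z_k^2 .$$

*Proof.* Both sides are sums over coordinates, so consider one coordinate and put $h(y)=y\ln y-\beta y^\alpha$. For $y\ge x$, the derivative of $F(y)=z(x-y)-D_h(y,x)$ is at most $1-\ln(y/x)$. Hence $F$ attains its maximum on $[0,ex]$. On this interval, $h''\ge\beta\alpha(1-\alpha)(ex)^{\alpha-2}$. Maximizing the resulting quadratic upper bound gives

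$$F(y)\le\frac{(ex)^{2-\alpha}z^2}{2\beta\alpha(1-\alpha)}.$$

Finally, $e^{2-\alpha}/(2\alpha)\le e^{3/2}<5$. ∎

The next lemma charges the stability term only for the noise $\xi$. Charging it for $\hat\ell$ would add a term of order $N\sqrt T$.

**Lemma 5** (Regret decomposition). Let $\Psi$ be the regularizer of Section 3.2 or of Section 4.1, and let $\Pi q^*$ be optimal in $\mathcal P$. Then

$$R(T)\le N+\Psi(q^*)-\Psi(q(1))+\sum_{t=1}^T\mathbb E\,S(t),$$

where $S(t)=\langle\xi(t),\Pi(q(t)-q(t+1))\rangle-D_\Psi(q(t+1),q(t))$.

*Proof.* Write $q=q(t)$ and $q'=q(t+1)$. First-order optimality of $q'$ gives

$$\langle\hat\ell,\Pi(q'-q^*)\rangle\le D_\Psi(q^*,q)-D_\Psi(q^*,q')-D_\Psi(q',q).$$

Substituting $\hat\ell=\ell+\xi$ yields

$$\langle\ell,\Pi(q'-q^*)\rangle\le D_\Psi(q^*,q)-D_\Psi(q^*,q')+\langle\xi,\Pi(q^*-q)\rangle+S(t).$$

The term $\langle\xi,\Pi(q^*-q)\rangle$ has mean zero, and the divergences telescope over $t$. Replacing $q(t+1)$ by $q(t)$ on the left adds $\langle\ell,\Pi(q(1)-q(T+1))\rangle\le N$ in total. Each row of $\nabla\Psi(q(1))$ is constant, so $D_\Psi(q^*,q(1))=\Psi(q^*)-\Psi(q(1))$. ∎

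### 3.6 Regret Upper Bound for `Pooled_OMD`

**Theorem 1** (Upper bound). Under the population constraint, for all $N,M,T$ and $\gamma\in[0,1]$, `Pooled_OMD` is feasible in every round and satisfies

$$R(T)\le8\,\mathcal B(T)+N(1+2\ln M).$$

*Proof.* Feasibility follows from Lemma 1. By (3),

$$\Psi(q^*)-\Psi(q(1))\le2N\ln M+N\beta_0\sqrt M+N\beta_1M^{1-\alpha}.$$

By (1), $S(t)=S_0+S_1$, where

$$S_0=N\big[\langle\gamma\bar\xi,\bar q-\bar q'\rangle-D_{h_{1/2,\beta_0}}(\bar q',\bar q)\big],$$

$$S_1=\sum_i\big[\langle\epsilon\xi_i,q_i-q_i'\rangle-D_{h_{\alpha,\beta_1}}(q_i',q_i)\big].$$

*Pooled part.* Lemmas 4 and 2 give $\mathbb E_tS_0\le\frac{10}{\beta_0}\sum_k\sqrt{\bar q_k}\le10\sqrt M/\beta_0$. Its total contribution is at most

$$N\beta_0\sqrt M+10T\sqrt M/\beta_0=2\sqrt{10NMT}.$$

*Personal part when $\beta_1>0$.* Lemma 4, (2) and Lemma 3 give $\mathbb E_tS_1\le5eL\epsilon^2NM^\alpha/\beta_1$. Its total contribution is at most

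$$N\beta_1M^{1-\alpha}+5eL\epsilon^2NM^\alpha T/\beta_1=2\sqrt{5e}\,\epsilon N\sqrt{MTL}.$$

*Personal part when $\beta_1=0$.* Here $T\le ML$ or $\epsilon=0$. Since $\mathbb E_t\langle\xi_i,q_i\rangle=0$ and $-\langle\xi_i,q_i'\rangle\le1$, the total contribution is at most $\epsilon NT$.

Lemma 5 now gives

$$R(T)\le7\sqrt{NMT}+8\epsilon N\min\{T,\sqrt{MTL}\}+N(1+2\ln M).$$

Together with the trivial bound $R(T)\le NT$, this proves the theorem. ∎

### 3.7 Regret Lower Bound

**Theorem 2** (Lower bound). There is an absolute constant $c>0$ with the following property. Under the population constraint, for all $N,M,T$ and $\gamma\in[0,1]$, every average-feasible algorithm has

$$R(T)\ge c\,(\mathcal B(T)+N)$$

on some instance with Bernoulli rewards.

*Proof.* It suffices to obtain each of the three summands separately.

**Step I: Identical users.** Suppose all users have the same means. Showing everyone the best arm is then feasible. If a uniformly random arm has mean $1$ and the others have mean $0$, the first round alone costs at least $N/2$.

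Next, give arm $k$ mean $\frac12+\delta$ and the others mean $\frac12$, where $\delta=\frac18\min\{1,\sqrt{M/(NT)}\}$. Compare with the instance in which all means are $\frac12$, using Property 1 of Appendix A. Averaged over $k$, the expected fraction of pulls spent on arm $k$ is at most

$$1/M+\sqrt{3\delta^2NT/M}\le3/4 .$$

Hence, for some $k$, the regret is at least $\delta NT/4=\frac1{32}\min\{NT,\sqrt{NMT}\}$.

If $\epsilon N\le3$, then $\epsilon L\le2$ gives $\epsilon N\sqrt L\le\sqrt{6N}$. The second summand of $\mathcal B(T)$ is then at most $\sqrt6$ times the first, and we are done. From now on assume $\epsilon N>3$.

**Step II: Users with opposite tastes.** Form $J=\lfloor N/2\rfloor$ disjoint pairs of users $(j^+,j^-)$. Note that $J\ge N/3\ge1/\epsilon\ge m$. Let

$$\delta=\min\Big\{\frac14,\sqrt{\frac{M\ln(1+m/512)}{1024\,T}}\Big\}.$$

Draw independent variables $Z_{j,k}\sim\mathrm{Bernoulli}(1/M)$ and set $\mu_{j^\pm,k}=\frac12\pm\delta Z_{j,k}$. An unpaired user has all means equal to $\frac12$. Expectations below include this prior.

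By Lemma 1, $\frac1T\sum_tp(t)=\Pi q$ for an $\mathcal F_T$-measurable $q\in\mathcal Q$. Every arm has population mean $\frac12$, so (1) gives

$$\langle\Pi q,\mu\rangle=\gamma N/2+\epsilon\sum_i\langle q_i,\mu_i\rangle .$$

The regret therefore splits into nonnegative terms, one per user. Keeping only the users $j^+$, the prior-averaged regret is at least

$$\epsilon\delta T\sum_{j=1}^J\mathbb E\Big[\max_kZ_{j,k}-\langle q_{j^+},Z_j\rangle\Big]. \tag{5}$$

Moreover,

$$\mathbb E\max_kZ_{j,k}=1-(1-1/M)^M\ge1/M+1/4. \tag{6}$$

This is an equality for $M=2$. For $M\ge3$ it follows from $1-1/e>7/12$.

**Step III: Stopped posteriors.** Define the exposure of pair $j$ to arm $k$ by

$$n_{j,k}(t)=\sum_{s\le t}\big(p_{j^+,k}(s)+p_{j^-,k}(s)\big).$$

Let $\tau_{j,k}$ be the last $t\in\{0,\dots,T\}$ with $n_{j,k}(t)\le128T/M$. It is a stopping time, because $n_{j,k}(t)$ is nondecreasing and $\mathcal F_{t-1}$-measurable. Put

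$$w_{j,k}(t)=\mathbb P(Z_{j,k}=1\mid\mathcal F_t),\qquad w^*_{j,k}=w_{j,k}(\tau_{j,k}),\qquad Y_{j,k}=w^*_{j,k}-1/M .$$

**Lemma 6** (Posterior fluctuations). With $\kappa=m/512$, we have $\mathbb E\,Y_{j,k}^2\le\kappa/M^2$. Also, $\mathbb E\,Y_{j,k}Y_{j',k}=0$ for $j\ne j'$.

The proof is in Appendix B.1.

Now split according to whether $\tau_{j,k}=T$. On that event, condition on $\mathcal F_T$. On its complement, use $q_{j^+,k}\le1$ and condition on $\mathcal F_{\tau_{j,k}}$. This gives

$$\mathbb E\langle q_{j^+},Z_j\rangle\le\mathbb E\langle q_{j^+},w_j^*\rangle+\mathbb E\sum_{k:\,\tau_{j,k}<T}w^*_{j,k}. \tag{7}$$

The first term is at most $1/M+\mathbb E\|Y_j\|_2\le1/M+\sqrt{\kappa/M}$.

**Step IV: Heavily explored arms are mostly shared.** By (1),

$$n_{j,k}(T)=T\big(2\gamma\bar q_k+\epsilon(q_{j^+,k}+q_{j^-,k})\big).$$

So $\tau_{j,k}<T$ implies $k\in\mathcal H\cup\mathcal H_j$, where

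$$\mathcal H=\{k:\bar q_k>32/M\},\qquad\mathcal H_j=\{k:\epsilon(q_{j^+,k}+q_{j^-,k})>64/M\}.$$

These random sets always satisfy $|\mathcal H|\le M/32$ and $|\mathcal H_j|\le\epsilon M/32$. By Cauchy–Schwarz and Lemma 6,

$$\mathbb E\sum_{k\in\mathcal H_j}w^*_{j,k}\le\frac\epsilon{32}+\sqrt{\frac{\epsilon M}{32}}\;\mathbb E\|Y_j\|_2\le\frac1{32}+\sqrt{\frac{\epsilon\kappa}{32}}.$$

The set $\mathcal H$ may be much larger, but it is the same for all pairs. We can therefore average over $j$ before applying Cauchy–Schwarz, and then use orthogonality:

$$\frac1J\sum_j\mathbb E\sum_{k\in\mathcal H}w^*_{j,k}\le\frac1{32}+\sqrt{\frac M{32}}\;\mathbb E\Big\|\frac1J\sum_jY_j\Big\|_2\le\frac1{32}+\sqrt{\frac\kappa{32J}}.$$

**Wrapping up.** Each of $M$, $1/\epsilon$ and $J$ is at least $m$. Thus the average of (7) over $j$ is at most

$$\frac1M+\frac1{16}+\frac1{\sqrt{512}}\Big(1+\frac2{\sqrt{32}}\Big)\le\frac1M+\frac18 .$$

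By (5) and (6), some instance has regret at least $\epsilon\delta TJ/8\ge\epsilon\delta NT/24$. Finally,

$$\ln(1+m/512)\ge\ln(1+m)/512\ge L/2048,$$

so $\delta T$ is at least an absolute constant times $\min\{T,\sqrt{MTL}\}$. ∎

**Remark 1.** For $T\ge\max\{N,ML\}$, the additive term of Theorem 1 is at most $3\sqrt{NMT}$. Hence

$$R^*(T)=\Theta\big(\sqrt{NMT}+\epsilon N\sqrt{MTL}\big),$$

which is the rate in the abstract. In this range, the regret has the same order as that of one shared bandit exactly when $\epsilon^2L=O(1/N)$.

## 4 `Net_OMD`: Exposure Constraints on a Network

Now let $W$ be any symmetric stochastic matrix, and let $\gamma<1$. Define

$$\sigma_i=\Big(\sum_j\Pi_{j,i}^2\Big)^{1/2},\qquad\sigma_{\max}=\max_i\sigma_i,\qquad\sigma_{\rm avg}=\frac1N\sum_i\sigma_i .$$

Each column of $\Pi$ sums to one and has diagonal entry at least $\epsilon$. Therefore $\sigma_i\ge\max\{N^{-1/2},\epsilon\}$.

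### 4.1 Algorithm

Let $L'=2+\ln M$. `Net_OMD` is Algorithm 1 with

$$\Psi(q)=\sum_ih_{\alpha,\beta}(q_i),\qquad\alpha=1-1/L',\qquad\beta=\sigma_{\max}\sqrt{5L'MT/e}.$$

The update separates across users. Row $i$ takes a mirror descent step with the weighted average $\sum_j\Pi_{j,i}\hat\ell_j$.

### 4.2 From Local to Global Consistency

If all users had the same exposure to an arm, the variance of user $i$'s weighted average would be at most $\sigma_i^2$ divided by that exposure. The constraint only compares each user with her neighbors. After summing over users, this is enough.

**Lemma 7** (Global consistency). For every $x\in(0,\infty)^N$ and $y=\Pi x$,

$$\sum_ix_i\sum_j\frac{\Pi_{j,i}^2}{y_j}\le N\sigma_{\max}^2 .$$

If all $\sigma_i$ are equal, then equality holds at $x=\mathbf 1$.

*Proof.* Let $A=\Pi^{-1}=(I-\gamma W)/\epsilon$. Let $H$ be the symmetric matrix with entries $\Pi_{j,i}^2$, and put $B=HA$. Since $x=Ay$, the left side equals

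$$\sum_j\frac{(Hx)_j}{y_j}=\sum_{j,i}B_{j,i}\frac{y_i}{y_j}.$$

For $i\ne j$, the identity $\Pi A=I$ gives $\Pi_{j,i}=\gamma\sum_l\Pi_{j,l}W_{l,i}$. The columns of $W$ sum to one, so Jensen's inequality gives $\Pi_{j,i}^2\le\gamma\sum_l\Pi_{j,l}^2W_{l,i}$. This says that $B_{j,i}\le0$.

Put $u_i=\ln y_i$. Then $y_i/y_j\ge1+u_i-u_j$, with equality for $i=j$. Hence the left side is at most

$$\mathbf 1^\top B\mathbf 1+\mathbf 1^\top Bu-u^\top B\mathbf 1 .$$

Using $A\mathbf 1=\mathbf 1$ and $H\mathbf 1=(\sigma_i^2)_i$, this expression equals $\sum_i\sigma_i^2r_i$, where

$$r=\mathbf 1+Au-u=\mathbf 1+\frac\gamma\epsilon(I-W)u .$$

We have $\sum_ir_i=N$, so it remains to show that $r\ge0$. For $\gamma=0$ this is immediate. Otherwise, use the local consistency $y=\epsilon x+\gamma Wy\ge\gamma Wy$. By concavity of the logarithm,

$$u_i-(Wu)_i\ge\ln\frac{y_i}{(Wy)_i}\ge\ln\gamma\ge-\frac\epsilon\gamma .$$

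Thus $r_i\ge0$. The equality claim follows from $\Pi\mathbf 1=\mathbf 1$. ∎

### 4.3 Regret Bounds for `Net_OMD`

**Theorem 3** (Regret on networks). For every $T$, `Net_OMD` is feasible in every round and satisfies

$$R(T)\le8N\sigma_{\max}\sqrt{MT(2+\ln M)}+N(1+\ln M).$$

Conversely, there is an absolute constant $c>0$ such that, for $T\ge M\ln(eN)$, every average-feasible algorithm has

$$R(T)\ge c\,N\sigma_{\rm avg}\frac{\sqrt{MT}}{\ln M}$$

on some instance with Bernoulli rewards.

*Proof.* Feasibility follows from Lemma 1. Let $z=\Pi^\top\xi$. By (2), $z_{i,k}\ge-1$ and $\mathbb E_tz_{i,k}^2\le\sum_j\Pi_{j,i}^2/p_{j,k}$. Apply Lemma 4 to each row, use $q_{i,k}^{2-\alpha}\le q_{i,k}$, and apply Lemma 7 to each column of $q$:

$$\mathbb E_tS(t)\le\frac{5L'}\beta\sum_k\sum_iq_{i,k}\sum_j\frac{\Pi_{j,i}^2}{p_{j,k}}\le\frac{5L'MN\sigma_{\max}^2}\beta .$$

Since $M^{1-\alpha}\le e$, (3) and Lemma 5 give

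$$R(T)\le N(1+\ln M)+eN\beta+5L'MNT\sigma_{\max}^2/\beta .$$

Substituting $\beta$ and using $2\sqrt{5e}<8$ proves the upper bound. The lower bound is proved in Appendix B.2. ∎

**Remark 2.** For $T\ge\max\{N,M\ln(eN)\}$, the two bounds differ by a factor $O\big((\sigma_{\max}/\sigma_{\rm avg})\ln^{3/2}M\big)$. If $W$ is invariant under a transitive group of permutations, then $\sigma_i^2=\operatorname{tr}(\Pi^2)/N$ for all $i$. The minimax regret is then $\sqrt{NMT\operatorname{tr}(\Pi^2)}$ up to factors of $\ln M$.

## 5 Worked Examples

We evaluate Theorem 3 on two families of networks, for horizons as in Remark 2.

### 5.1 Expanders

Suppose all eigenvalues of $W$ on $\mathbf 1^\perp$ are at most $1-\rho$, where $\rho\in(0,1]$. The corresponding eigenvalues of $\Pi$ are at most $\epsilon/\rho$. Hence

$$\max\{1/N,\epsilon^2\}\le\sigma_i^2\le1/N+\epsilon^2/\rho^2 .$$

For constant $\rho$, the minimax regret is $(\sqrt N+\epsilon N)\sqrt{MT}$ up to factors of $\ln M$. A bounded number of neighbors per user can therefore give the rate of the population constraint.

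### 5.2 Lattices

Let $W$ be the simple random walk on the torus $\mathbb Z_n^d$, with $d$ fixed, $\gamma\ge\frac12$ and $n\ge\max\{3,\epsilon^{-1/2}\}$. At frequency $\omega\in(-\pi,\pi]^d$, the eigenvalue of $\Pi$ is of order $\epsilon/(\epsilon+|\omega|^2)$. For $\sqrt\epsilon\le r\le\pi$, the fraction of frequencies with $|\omega|\le r$ is of order $r^d$. Thus

$$\sigma_i^2\asymp\epsilon^{d/2}+\epsilon^2\int_{\sqrt\epsilon}^1r^{d-5}\,dr .$$

For fixed $M$, this determines the minimax regret per user up to constants:

| Dimension | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| $R^*(T)/N$ | $\epsilon^{d/4}\sqrt T$ | $\epsilon\sqrt{T\ln(e/\epsilon)}$ | $\epsilon\sqrt T$ |

## 6 Conclusion

The constraint that limits polarization also keeps the users' samples consistent, which makes their heterogeneous data useful to one another. This observation, with a matching lower bound, determines the minimax regret in the model of [1] up to an absolute constant for $T\ge\max\{N,ML\}$.

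Two gaps remain. For shorter horizons, the additive term is known only to lie between $N$ and $N\ln M$ in order. On networks, our bounds differ by factors of $\ln M$ and by $\sigma_{\max}/\sigma_{\rm avg}$, which can be large when the network is very irregular.

# Appendix

## A Preliminaries on Change of Measure

**Property 1.** Let $\mu,\mu'$ be Bernoulli instances with all means in $[\frac14,\frac34]$. Let $T_{i,k}$ be the number of times user $i$ is shown arm $k$. For every $[0,1]$-valued function $f$ of the history,

$$|\mathbb E_{\mu'}f-\mathbb E_\mu f|\le\Big(3\sum_{i,k}(\mu_{i,k}-\mu'_{i,k})^2\,\mathbb E_\mu T_{i,k}\Big)^{1/2}.$$

This follows from Pinsker's inequality, the chain rule for relative entropy (as in [16, Lemma 15.1]), and the bound

$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le\frac{(a-b)^2}{b(1-b)}\le6(a-b)^2\qquad\text{for }a,b\in[\tfrac14,\tfrac34].$$

## B Full Proofs

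### B.1 Proof for Lemma 6

The likelihood of a history is a factor independent of $Z$ times one factor for each $Z_{j,k}$. Hence, given $\mathcal F_{t-1}$ and the arms drawn in round $t$, the variables $Z_{j,k}$ are independent with means $w_{j,k}(t-1)$.

**Second moment.** Fix $(j,k)$ and drop these indices. Suppose the current posterior is $w$, and we observe one Bernoulli reward $X$ with mean $\frac12\pm\delta Z$. The new posterior has mean $w$ and is an affine function of the binary variable $X$. Its variance is therefore

$$\frac{\operatorname{Cov}(Z,X)^2}{\operatorname{Var}X}=\frac{\delta^2w^2(1-w)^2}{1/4-\delta^2w^2}\le6\delta^2w^2,$$

where we used $\delta\le\frac14$. So one observation multiplies the second moment by at most $1+6\delta^2$.

A round contains $r\in\{0,1,2\}$ such observations, and $(1+6\delta^2)^r\le1+8\delta^2r$. Since $\mathbb E_t\,r=n(t)-n(t-1)$,

$$\mathbb E_t\,w(t)^2\le w(t-1)^2\exp\big(8\delta^2(n(t)-n(t-1))\big).$$

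As $n(t)$ is $\mathcal F_{t-1}$-measurable, $w(t)^2e^{-8\delta^2n(t)}$ is a supermartingale. Optional stopping and $n(\tau)\le128T/M$ give

$$\mathbb E(w^*)^2\le M^{-2}e^{1024\delta^2T/M}\le(1+\kappa)/M^2 .$$

Optional stopping also gives $\mathbb Ew^*=1/M$. This proves the first claim.

**Orthogonality.** Write

$$Y_{j,k}=\sum_{t=1}^T\mathbb 1\{\tau_{j,k}\ge t\}\big(w_{j,k}(t)-w_{j,k}(t-1)\big).$$

The indicators are $\mathcal F_{t-1}$-measurable, so the summands are martingale differences. Summands from different rounds are thus orthogonal. Within round $t$, condition on $\mathcal F_{t-1}$ and the drawn arms. The rewards of different pairs are then independent, so their posterior increments are independent with mean zero. This proves the second claim. ∎

### B.2 Proof for the Lower Bound in Theorem 3

**Step I: The prior.** Let $\Lambda=\sqrt{2\ln M}$ and $\delta=\sqrt{M/T}/(40\Lambda)$. Draw independent standard Gaussians $g_{j,k}$ for $j\le N$ and $k\le M$, and put $\nu_{j,k}=\frac12+\delta g_{j,k}$. The rewards are Bernoulli, with means $\mu_{j,k}$ obtained by clipping $\nu_{j,k}$ to $[\frac14,\frac34]$.

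Write $\frac1T\sum_tp(t)=\Pi q$ with $q\in\mathcal Q$. Let $v_i$ be column $i$ of $\Pi$ divided by $\sigma_i$, and let $G_{i,k}=\langle v_i,g_{\cdot,k}\rangle$. By Lemma 1, the prior-averaged regret evaluated with $\nu$ in place of $\mu$ is

$$R'=T\delta\sum_i\sigma_i\,\mathbb E\Big[\max_kG_{i,k}-\langle q_i,G_i\rangle\Big]. \tag{8}$$

Each bracket is nonnegative. Fix $i$ and drop this index, so that $q$ now denotes row $i$. The variables $G_1,\dots,G_M$ are independent standard Gaussians. They are also independent of the components of the columns $g_{\cdot,k}$ orthogonal to the unit vector $v$.

**Step II: Events with a clear best arm.** Choose $\lambda$ with $\mathbb P(|G_1|>\lambda)=1/M$. Then $\frac23\le\lambda\le\Lambda$. Let $\mathcal I=[\lambda+\frac1{2\lambda},\lambda+\frac1\lambda]$, and define the disjoint events

$$\mathcal E_0=\{|G_l|\le\lambda\text{ for all }l\},\qquad\mathcal E_k=\{G_k\in\mathcal I,\ |G_l|\le\lambda\text{ for all }l\ne k\}.$$

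The Gaussian density $\varphi$ satisfies $\varphi(\lambda)/\lambda\ge\mathbb P(G_1>\lambda)=\frac1{2M}$. Therefore

$$\mathbb P(\mathcal E_k)\ge\Big(1-\frac1M\Big)^{M-1}\frac{\varphi(\lambda)}{2\lambda}\,e^{-1-1/(2\lambda^2)}\ge\frac{e^{-25/8}}{4M}\ge\frac1{100M}.$$

On $\mathcal E_k$, the bracket in (8) is at least $(1-q_k)/(2\lambda)$. Hence its expectation is at least

$$\frac1{200\Lambda}\Big(1-\frac1M\sum_k\mathbb E[q_k\mid\mathcal E_k]\Big). \tag{9}$$

**Step III: The best arm is often missed.** Draw $g$ from the prior conditioned on $\mathcal E_0$. Independently, draw a standard Gaussian $G'$ conditioned on $\mathcal I$. Adding $(G'-G_k)v$ to column $k$ of $g$ produces a sample from the prior conditioned on $\mathcal E_k$.

We have $|G'-G_k|\le2\lambda+1/\lambda\le5\Lambda$, and clipping is $1$-Lipschitz. So this coupling changes $\mu_{j,k}$ by at most $5\Lambda\delta v_j$ and leaves the other arms unchanged. Apply Property 1 to each realization of $(g,G')$, then average over the realizations and over $k$. Jensen's inequality gives

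$$\frac1M\sum_k\mathbb E[q_k\mid\mathcal E_k]\le\frac1M+\Big(\frac{75\Lambda^2\delta^2}M\sum_{j,k}v_j^2\,\mathbb E[T_{j,k}\mid\mathcal E_0]\Big)^{1/2}=\frac1M+\frac{\sqrt{75}}{40}\le\frac34 .$$

Here we used $\sum_kq_k=1$, $\sum_kT_{j,k}=T$ and $\sum_jv_j^2=1$. By (8) and (9),

$$R'\ge\frac{T\delta N\sigma_{\rm avg}}{800\Lambda}. \tag{10}$$

**Step IV: The effect of clipping.** The true prior-averaged regret differs from $R'$ by at most

$$2T\sum_{j,k}\mathbb E|\nu_{j,k}-\mu_{j,k}|\le2TNM\delta\,e^{-1/(32\delta^2)}.$$

Since $T\ge M\ln(eN)$,

$$e^{1/(32\delta^2)}=e^{100(T/M)\ln M}\ge M^{100}N\ge3200\,\Lambda M\sqrt N .$$

As $\sigma_{\rm avg}\ge N^{-1/2}$, the difference is at most half the right side of (10). Some instance therefore satisfies

$$R(T)\ge\frac{T\delta N\sigma_{\rm avg}}{1600\Lambda}=\frac{N\sigma_{\rm avg}\sqrt{MT}}{128000\ln M}.\qquad∎$$
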